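# VISCOSITY APPROXIMATION WITH UNBOUNDED OPERATORS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Razani and Yazdi for a monotone equilibrium problem and countably many nonexpansive mappings in a Hilbert space. A maximal monotone operator $B$, used through its resolvent, is added to the bounded strongly positive operator that selects the solution. Under control conditions weaker than theirs, the iterates converge strongly whenever the selection problem has approximate solutions of Minty type. The limit need not belong to the domain of $B$. If $B$ is linear and the feasible set is bounded and meets the domain of $B$, this condition is also necessary for convergence under every description of the feasible set. For linear $B$, the scheme converges for all constraints whose feasible set meets the domain of $B$ if and only if $B$ is sectorial, and for all consistent constraints if and only if $B$ is bounded.

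**Key Words and Phrases:** Equilibrium problem, nonexpansive mapping, viscosity approximation method, maximal monotone operator, sectorial operator, variational inequality.

**2020 Mathematics Subject Classification:** 47H09, 47H05, 47J25, 47B44.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $\phi:C\times C\to\mathbb R$, the solutions of the associated equilibrium problem form the set
$$EP(\phi)=\{u\in C:\ \phi(u,v)\ge0\ \text{ for all } v\in C\}.$$
Given also nonexpansive mappings $T_1,T_2,\dots$ of $C$ into itself, we call $(C,\phi,\{T_n\})$ a *constraint system*, with *feasible set*
$$F=EP(\phi)\cap\bigcap_{n=1}^\infty \operatorname{Fix}(T_n).$$

The viscosity method of Moudafi [14] uses a contraction $f$ to single out one fixed point of a nonexpansive mapping. Marino and Xu [12] brought in a bounded linear operator $A$ that is strongly positive, meaning that $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ for some $\overline\gamma>0$. Equilibrium constraints were added by Takahashi and Takahashi [21], and Ceng and Yao [7] combined them with countable families. Razani and Yazdi [15] joined these ideas in the scheme
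$$\begin{cases}\phi(u_n,x)+\frac1{r_n}\langle x-u_n,u_n-x_n\rangle\ge0\quad\text{for all }x\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nW_nu_n,\\ x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_ny_n,\end{cases}\tag{1.1}$$
where $W_n$ is the mapping (2.1), built from $T_1,\dots,T_n$ and weights $\lambda_1,\dots,\lambda_n$.

**Theorem 1.1** [15, Theorem 2.11] *Suppose that $\phi$ satisfies $(A_1)$–$(A_4)$ of Section 2, $F\neq\emptyset$, $\|A\|\le1$, $f$ is an $\alpha$-contraction of $C$, $0<\gamma<\overline\gamma/\alpha$ and $0<\lambda_n\le b<1$. Suppose also that $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, that $\beta_n$ and $\gamma_n$ stay away from $0$ and $1$, that $\inf r_n>0$, and that $\gamma_{n+1}-\gamma_n\to0$ and $r_{n+1}-r_n\to0$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $x^*=P_F(I-A+\gamma f)x^*$.*

The restrictions on the parameters in results of this kind have since been relaxed. Aoyama and Kohsaka [1] gave an abstract principle for sequences of quasinonexpansive mappings. For related schemes, Sulaver admitted arbitrary weights $\lambda_n\in(0,1)$ and oscillating $r_n$ in [19], and vanishing $r_n$ with $\alpha_n=o(r_n^2)$ in [20]. In these papers, as in Yamada's hybrid steepest descent method [22], the operator that selects $x^*$ is Lipschitz continuous. This excludes differential operators, and with them criteria such as least Dirichlet energy.

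General maximal monotone operators are allowed in the penalty schemes of Attouch, Czarnecki and Peypouquet [2] and of Boţ and Csetnek [4]. Their theorems assume a summability condition on the penalty, and they assume that the sum of the operator and the normal cone of the feasible set has a zero. Such a zero can fail to exist even for $-d^2/dt^2$ and a segment (Example 3.1).

We determine how far the boundedness of the operator in Theorem 1.1 can be dropped. Let $B$ be maximal monotone on $H$, with domain $D(B)$. Starting from $x_1\in C$, define
$$\begin{cases}\phi(u_n,x)+\frac1{r_n}\langle x-u_n,u_n-x_n\rangle\ge0\quad\text{for all }x\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nW_nu_n,\\ z_n=(I+\alpha_nB)^{-1}\big[\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_ny_n\big],\\ x_{n+1}=P_Cz_n.\end{cases}\tag{1.2}$$
Now $A+B$ plays the part of $A$. For $B=0$ we recover (1.1) whenever the latter stays in $C$, as it must in order to be defined. An unbounded linear maximal monotone operator $\widetilde A$ that is strongly positive with coefficient $\overline\gamma$ is covered by $A=\overline\gamma I$ and $B=\widetilde A-\overline\gamma I$.

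Under the standing assumptions (H1)–(H3) below, we prove the following.

1. For any maximal monotone $B$, the scheme converges strongly if the selection problem is approximately solvable in the sense of Definition 2.4 (Theorem 2.5). This covers subdifferentials and coercive variational operators as soon as $F$ contains one point of finite energy (Corollary 2.9).
2. Let $B$ be linear, and let $F$ be bounded and meet $D(B)$. If the problem is not approximately solvable, then a single firmly nonexpansive mapping with fixed point set $F$ destroys even weak convergence (Theorem 2.8).
3. For linear $B$, convergence for all constraint systems with $F\cap D(B)\ne\emptyset$ is equivalent to sectoriality of $B$. Convergence for all systems with $F\ne\emptyset$ is equivalent to boundedness of $B$ (Corollary 2.10).

The nearest precedents lie in semigroup theory. Kato [10] and Kato and Masuda [11] proved Trotter's product formula for forms and for convex functions without qualification conditions. Matolcsi [13] characterized the operators associated with closed sectorial forms by the convergence of Trotter products with projections. Those results concern equal steps on a finite time interval. They suggested Corollary 2.10, but are not used in its proof. Definition 2.4 is in the spirit of the extended sum of Revalski and Théra [16], and the use of function values in hierarchical minimization is found in Cabot [6].

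## 2. Main results

We write $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto a closed convex set $K$, and $K_\delta=\{x\in H:d(x,K)\le\delta\}$. The bifunction is subject to the usual conditions:

$(A_1)$ $\phi(x,x)=0$ for $x\in C$;

$(A_2)$ $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;

$(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;

$(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

We begin with the known results that will be needed.

**Lemma 2.1** (a) [8] *Under $(A_1)$–$(A_4)$, the set $EP(\phi)$ is closed and convex. For $x\in H$ and $r>0$ there is a unique $u\in C$ with $\phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. It satisfies $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$ for $p\in EP(\phi)$.*

(b) [3] *If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $u_k\in C$, $u_k\rightharpoonup w$ and $u_k-Tu_k\to0$, then $Tw=w$.***Lemma 2.2** (a) [17, 3] *Let $B$ be maximal monotone, $G:H\to H$ Lipschitz and strongly monotone, and $K$ closed and convex with $D(B)\cap\operatorname{int}K\ne\emptyset$. Then there are $\zeta\in K$ and $b\in B\zeta$ such that $\langle b+G\zeta,x-\zeta\rangle\ge0$ for all $x\in K$.*

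(b) [9, Chapter II, Theorem 3.1] *Let $V$ be a reflexive Banach space with duality pairing $\langle\cdot,\cdot\rangle_V$. Let $\mathcal A:V\to V^*$ be monotone and norm-to-weak continuous, and let $j:V\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that, for some $q\in\operatorname{dom}j$,*
$$\frac{\langle\mathcal Az,z-q\rangle_V+j(z)}{\|z\|_V}\to\infty\quad\text{as }\|z\|_V\to\infty.$$
*Then some $p\in\operatorname{dom}j$ satisfies $\langle\mathcal Ap,y-p\rangle_V+j(y)\ge j(p)$ for all $y\in V$.*

For $\lambda_k\in(0,1)$, the $W$-mappings [18] are given by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.1}$$
They are nonexpansive. Put
$$\Delta_n(x)=\sum_{k=1}^n\lambda_1\cdots\lambda_k(1-\lambda_k)\|T_kU_{n,k+1}x-x\|^2 .$$
The next lemma is due to Sulaver. We include its short proof.

**Lemma 2.3** [19, Theorem 3.1] *There are constants $c_0,c_1,\dots$, depending only on $\{\lambda_k\}$, such that for $x\in C$ and $p\in\bigcap_k\operatorname{Fix}(T_k)$,*
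$$\|W_nx-p\|^2\le\|x-p\|^2-\Delta_n(x),\qquad\|W_nx-x\|^2\le c_0\Delta_n(x),$$
*and $\|T_kx-x\|^2\le c_k\Delta_n(x)$ whenever $n>k$.*

*Proof.* Let $e_k=T_kU_{n,k+1}x-x$ and $D_k=\|x-p\|^2-\|U_{n,k}x-p\|^2$. Expanding the convex combination in (2.1) gives
$$D_k\ge\lambda_kD_{k+1}+\lambda_k(1-\lambda_k)\|e_k\|^2.$$
Since $D_{n+1}=0$, we get $D_1\ge\Delta_n(x)$. The other estimates follow from $W_nx-x=\lambda_1e_1$ and $\|T_kx-x\|\le\|e_k\|+\lambda_{k+1}\|e_{k+1}\|$. $\square$

The following assumptions remain in force for the rest of the paper.

**(H1)** In every constraint system, $\phi$ satisfies $(A_1)$–$(A_4)$ and $F\ne\emptyset$.

**(H2)** $B$ is maximal monotone on $H$. The operator $A:H\to H$ is bounded, linear and strongly positive with coefficient $\overline\gamma$. The mapping $f:H\to H$ is $\alpha$-Lipschitz, $\gamma>0$, and $\mu:=\overline\gamma-\gamma\alpha>0$.

**(H3)** $\lambda_n\in(0,1)$, $\beta_n\in[0,1)$, $\gamma_n\in(0,1]$, $\alpha_n>0$, $r_n>0$, and, with $\sigma_n=(1-\beta_n)\gamma_n$,
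$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\lim_{n\to\infty}\frac{\alpha_n}{\sigma_n\min\{1,r_n^2\}}=0 .$$

A mapping $f$ given only on $C$ may be replaced by $fP_C$. Condition (H3) is of the type used in [19, 20], and we claim no novelty for it. Set
$$G=A-\gamma f,\qquad L=\|A\|+\gamma\alpha .$$
Then $G$ is $L$-Lipschitz and $\mu$-strongly monotone.

**Definition 2.4** A point $p\in F$ is a *classical solution* of the problem $(B,G,F)$ if some $b^*\in Bp$ satisfies $\langle b^*+Gp,q-p\rangle\ge0$ for all $q\in F$. For $\varepsilon\ge0$, a point $p\in F$ is an *$\varepsilon$-solution* if

(S1) $\inf\{\langle b,z-p\rangle+\delta\|z-p\|^2:\ z\in D(B),\ b\in Bz\}>-\infty$ for every $\delta>0$;

(S2) $\liminf_k\langle b_k+Gp,\zeta_k-p\rangle\ge-\varepsilon$ whenever $b_k\in B\zeta_k$ and $\zeta_k\rightharpoonup w\in F$.

The problem is *approximately solvable* if it has an $\varepsilon$-solution for every $\varepsilon>0$.

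A classical solution is a $0$-solution, because $\langle b,z-p\rangle\ge\langle b^*,z-p\rangle$ for $b\in Bz$. An $\varepsilon$-solution need not lie in $D(B)$.

**Theorem 2.5** *Assume (H1)–(H3), and let $\{x_n\}$ be generated by (1.2). Every $\varepsilon$-solution $p$ satisfies*
$$\limsup_{n\to\infty}\|x_n-p\|^2\le2\varepsilon/\mu.\tag{2.2}$$
*If $(B,G,F)$ is approximately solvable, then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to a point $x^*\in F$ that depends only on $B$, $G$ and $F$. If a $0$-solution exists, it equals $x^*$.*

*Proof.* Put
$$v_n=\beta_nx_n+(1-\beta_n)W_ny_n,\qquad g_n=AW_ny_n-\gamma f(y_n).$$
By (1.2), $v_n-z_n=\alpha_n(b_n+g_n)$ for some $b_n\in Bz_n$. Put also
$$\rho_n=\|x_n-u_n\|^2+\Delta_n(u_n),\qquad d_n=\rho_n+\|v_n-z_n\|^2,$$
$$a_n=\|x_n-p\|^2,\qquad h_n=\langle b_n+Gp,z_n-p\rangle .$$
Since $p\in C$, we have $a_{n+1}\le\|z_n-p\|^2$.

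*Step 1: a one-step estimate.* Lemmas 2.1 and 2.3 give $\|W_nu_n-p\|^2\le a_n-\rho_n$. By convexity of the squared norm,
$$\|W_ny_n-p\|^2\le\|y_n-p\|^2\le a_n-\gamma_n\rho_n,\qquad\|v_n-p\|^2\le a_n-\sigma_n\rho_n .$$
Expanding $v_n-p=(z_n-p)+(v_n-z_n)$ and using $\sigma_n\le1$, we obtain
$$\|z_n-p\|^2\le a_n-\sigma_nd_n-2\alpha_n\langle b_n+g_n,z_n-p\rangle.\tag{2.3}$$

We have $\|W_nu_n-u_n\|^2\le c_0\rho_n$, and
$$\|y_n-x_n\|\le\|W_nu_n-x_n\|,\quad\|W_ny_n-W_nu_n\|\le\|y_n-u_n\|,\quad\|v_n-x_n\|\le\|W_ny_n-x_n\|.$$
Hence $x_n$, $u_n$, $y_n$ and $W_ny_n$ all lie within $c\sqrt{d_n}$ of $z_n$, for a constant $c$. In particular $\|g_n-Gz_n\|\le Lc\sqrt{d_n}$. Strong monotonicity of $G$ and Young's inequality give
$$2\langle b_n+g_n,z_n-p\rangle\ge2h_n+\mu\|z_n-p\|^2-\mu^{-1}L^2c^2d_n .$$
As $\alpha_n/\sigma_n\to0$, (2.3) yields, for all large $n$,
$$(1+\mu\alpha_n)\|z_n-p\|^2\le a_n-\alpha_n\xi_n,\qquad\xi_n:=\frac{\sigma_nd_n}{2\alpha_n}+2h_n.\tag{2.4}$$
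The device of merging the residual with the error term is also used in [20, Lemma 2.2].

*Step 2: boundedness.* By (S1), there is $c'\ge0$ with $2h_n\ge-\frac\mu2\|z_n-p\|^2-c'$ for all $n$. Thus, for large $n$,
$$(1+\tfrac12\mu\alpha_n)\|z_n-p\|^2\le a_n+c'\alpha_n.\tag{2.5}$$
It follows that $a_{n+1}\le\|z_n-p\|^2\le\max\{a_n,2c'/\mu\}$. So $\{x_n\}$ and $\{z_n\}$ are bounded, and $\{h_n\}$ is bounded below.

*Step 3: $\liminf\xi_n\ge-2\varepsilon$.* Suppose that $\xi_n\le-2\varepsilon'<-2\varepsilon$ along a subsequence. Since $h_n$ is bounded below, $d_n=O(\alpha_n/\sigma_n)$ along it. By (H3), $d_n\to0$ and $(x_n-u_n)/r_n\to0$ along it. Passing to a further subsequence, we may assume $z_n\rightharpoonup w$. Then $u_n\rightharpoonup w$ and $w\in C$.

By Lemma 2.3, $T_ku_n-u_n\to0$ for each $k$, so $T_kw=w$. By $(A_2)$,
$$\phi(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle\qquad(y\in C),$$
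and $(A_4)$ gives $\phi(y,w)\le0$ for all $y\in C$. For $y^t=ty+(1-t)w$ with $0<t\le1$, it follows that $0=\phi(y^t,y^t)\le t\phi(y^t,y)$. Then $(A_3)$ gives $\phi(w,y)\ge0$.

Hence $w\in F$, and (S2) gives $\liminf h_n\ge-\varepsilon$ along the subsequence. This contradicts $h_n\le\xi_n/2\le-\varepsilon'$.

*Step 4: conclusion.* Let $\kappa>2\varepsilon/\mu$. By (2.4) and Step 3,
$$(1+\mu\alpha_n)(a_{n+1}-\kappa)\le a_n-\kappa$$
for large $n$. Since $\prod(1+\mu\alpha_n)=\infty$, we get $\limsup a_n\le\kappa$. This proves (2.2). The same bound holds for $u_n$ and $y_n$, which are no farther from $p$ than $x_n$ is, and for $z_n$ by (2.5).

If there is an $\varepsilon$-solution $p_\varepsilon$ for each $\varepsilon>0$, the four sequences are therefore Cauchy, with a common limit $x^*$. Moreover $\|x^*-p_\varepsilon\|^2\le2\varepsilon/\mu$, so $x^*=\lim_{\varepsilon\to0}p_\varepsilon$. The remaining assertions follow. $\square$

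We turn to the converse. We call $B$ *linear* if it is a single-valued linear maximal monotone operator on a subspace $D(B)$. Then $B$ is closed, $D(B)$ is dense, and $(I+tB)^{-1}p\to p$ as $t\downarrow0$ for each $p\in H$ [5, Chapter 7]. Since $\langle Bz,z\rangle\ge0$,
$$z\mapsto\langle Bz,x-z\rangle\ \text{ is concave on }D(B)\text{ for every }x\in H.\tag{2.6}$$
On $D(B)$ consider the inner product and norm
$$(z,y)_B=\langle z,y\rangle+\tfrac12\big(\langle Bz,y\rangle+\langle By,z\rangle\big),\qquad\|z\|_B^2=\|z\|^2+\langle Bz,z\rangle .$$
The operator $B$ is *sectorial* if $|\langle Bz,y\rangle|\le c\|z\|_B\|y\|_B$ on $D(B)$ for some $c$. Bounded and self-adjoint monotone operators are examples. Define the subspace
$$E_B=\Big\{p\in H:\ \sup_{z\in D(B),\ \|z\|_B\le1}|\langle Bz,p\rangle|<\infty\Big\}.$$

**Lemma 2.6** *Let $B$ be linear. Then $D(B)\subset E_B$, and (S1) holds at $p$ if and only if $p\in E_B$. If $p\notin E_B$, there are $e_k\in D(B)$ with $\|e_k\|_B\to0$ and $\langle Be_k,p\rangle\to\infty$.*

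*Proof.* For $p\in D(B)$ we have $\langle Bz,p\rangle=2(z,p)_B-\langle z,2p+Bp\rangle$, so $p\in E_B$. If $|\langle Bz,p\rangle|\le c\|z\|_B$ on $D(B)$, then
$$\langle Bz,z-p\rangle+\delta\|z-p\|^2\ge\min\{1,\delta/2\}\|z\|_B^2-c\|z\|_B-\delta\|p\|^2,$$
which gives (S1). Conversely, (S1) bounds $\langle Bz,p\rangle$ from above on the symmetric set $\{\|z\|_B\le1\}$. Finally, if $p\notin E_B$, choose $\zeta_k$ in this set with $\langle B\zeta_k,p\rangle\ge k^2$, and put $e_k=\zeta_k/k$. $\square$

For linear $B$ and a nonempty closed convex set $F$, write
$$M=B+G,\qquad m(\zeta)=\inf_{q\in F}\langle M\zeta,q-\zeta\rangle\quad(\zeta\in D(B)).$$
Let $\Sigma(F)$ be the set of weak limits of sequences $\zeta_k\in D(B)$ with $d(\zeta_k,F)\to0$ and $m(\zeta_k)>0$ for all $k$. By *the scheme for $T$* we mean (1.2) with $C=H$, $\phi=0$ and $T_n=T$ for all $n$. Its iterates are denoted by $x_n(T)$.

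**Lemma 2.7** *Let $B$ be linear, and suppose that $\Sigma(F)$ contains two different points. Given parameters satisfying (H3) and $x_1\in H$, there is a firmly nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)=F$ such that $\{x_n(T)\}$ does not converge weakly.*

*Proof.* If $m(\zeta)>0$, the set $\Pi(\zeta)=\{x:\langle M\zeta,x-\zeta\rangle\ge0\}$ contains $F_\delta$ for some $\delta>0$. Take two sequences defining different points of $\Sigma(F)$. Picking terms alternately from them, sufficiently far out, we obtain $\zeta_1,\zeta_2,\dots$ such that $m(\zeta_j)>0$, the odd and even terms have different weak limits, and
$$\zeta_j\in K_j:=F_{1/j}\cap\Pi(\zeta_1)\cap\dots\cap\Pi(\zeta_j).$$
The closed convex sets $K_j$ decrease to $F$, and $\zeta_j$ is a classical solution of $(B,G,K_j)$.

For numbers $0<t_i\le2^{-i}$ to be chosen, put
$$S_j=I-\sum_{i=1}^jt_i(I-P_{K_i}),\qquad T=I-\sum_{i=1}^\infty t_i(I-P_{K_i}).$$
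Fix $q\in F$. The series converges because $\|x-P_{K_i}x\|\le\|x-q\|$. These mappings are convex combinations of $I$ and projections, so they are firmly nonexpansive. From $\langle x-P_{K_i}x,x-q\rangle\ge\|x-P_{K_i}x\|^2$ we get $\operatorname{Fix}(S_j)=K_j$ and $\operatorname{Fix}(T)=F$.

For nonexpansive $S,S'$ on $H$, let
$$\varrho(S,S')=\sup_{x\in H}\frac{\|Sx-S'x\|}{1+\|x-q\|}.$$
Then $\|S'x'-Sx\|\le\|x'-x\|+\varrho(S,S')(1+\|x-q\|)$. For fixed $n$, the point $x_n(S)$ is obtained by finitely many applications of $S$ and of fixed Lipschitz mappings. It therefore depends $\varrho$-continuously on $S$.

Take $t_1=1/2$, and suppose that $t_1,\dots,t_j$ have been chosen. By Theorem 2.5, $x_n(S_j)\to\zeta_j$. So we can choose $n_j>n_{j-1}$ (with $n_0=0$) and $\omega_j\in(0,1]$ such that
$$\|x_{n_j}(S)-\zeta_j\|<1/j\quad\text{for all nonexpansive $S$ with }\varrho(S,S_j)\le\omega_j.$$
Put $t_{j+1}=2^{-j-1}\min\{\omega_1,\dots,\omega_j\}$. With these choices, $\varrho(T,S_j)\le\sum_{i>j}t_i\le\omega_j$ for every $j$. Hence $x_{n_j}(T)-\zeta_j\to0$, and $\{x_n(T)\}$ has two weak cluster points. $\square$

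**Theorem 2.8** *Assume (H2) with $B$ linear. Let $F$ be a bounded closed convex set with $F\cap D(B)\ne\emptyset$. The following are equivalent.*

(a) *The problem $(B,G,F)$ is approximately solvable.*

(b) *The sequence $\{x_n\}$ of (1.2) converges strongly for every constraint system with feasible set $F$, all parameters satisfying (H3) and every starting point.*

(c) *For some parameters satisfying (H3) and some $x_1\in H$, the sequence $\{x_n(T)\}$ converges weakly for every firmly nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)=F$.*

*Proof.* Theorem 2.5 shows that (a) implies (b), and (b) clearly implies (c). Suppose that, for some $\varepsilon>0$, there is no $\varepsilon$-solution. By Lemma 2.7, it is enough to find two points in $\Sigma(F)$. Put
$$R=\operatorname{diam}F+1,\qquad t=\min\Big\{1,\frac{\varepsilon}{2LR^2}\Big\},\qquad\eta=\frac{t\varepsilon}2,\qquad N=\operatorname{diam}F_1\cdot\sup_{x\in F_1}\|Gx\|.$$
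Choose $\theta\in(0,1)$ with $(1-\theta)\eta/2-\theta N\ge\eta/4$. In Steps 1–4 we fix $\delta\in(0,1)$. None of the constants above depends on it.

*Step 1: for each $p\in F$ there is $z\in D(B)$ with $d(z,F)<\delta$ and $\langle Bz+Gp,p-z\rangle>\varepsilon$.*

Suppose first that $p\notin E_B$. Take $z^0\in D(B)$ with $\|z^0-p\|<\delta$, and take $e_k$ from Lemma 2.6. Then $z=z^0+e_k$ works for large $k$, since $\langle Bz,p\rangle\to\infty$ while $\|z\|_B$ stays bounded.

If $p\in E_B$, then (S1) holds, so (S2) fails. Thus some sequence in $D(B)$ satisfies the required inequality and converges weakly to a point $w\in F$. By (2.6), convex combinations of its terms also satisfy the inequality. By Mazur's lemma, one of them is at distance less than $\delta$ from $w$.

*Step 2: for each $p\in F$ there is $\zeta\in D(B)$ with $d(\zeta,F)<\delta$ and $\langle M\zeta,p-\zeta\rangle>\eta$.*

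Take $z$ from Step 1, so that $\|z-p\|\le R$. Let $p_k=(I+k^{-1}B)^{-1}p$. Then $p_k\to p$ and $\langle Bp_k,p-p_k\rangle=k\|p-p_k\|^2\ge0$. The points $\zeta^k=(1-t)p_k+tz$ converge to $z^t=p+t(z-p)$, and $d(z^t,F)<\delta$. By (2.6),
$$\liminf_{k\to\infty}\langle M\zeta^k,p-\zeta^k\rangle\ge t\langle Bz+Gz^t,p-z\rangle>t\varepsilon-Lt^2R^2\ge\eta .$$
So $\zeta=\zeta^k$ works for large $k$.

*Step 3: an affine function that serves for all $p\in F$.*

The set $F$ is weakly compact, and the inequality in Step 2 defines a weakly open set of points $p$. Hence there are $\zeta_1,\dots,\zeta_s\in D(B)\cap F_\delta$ with $\max_i\langle M\zeta_i,p-\zeta_i\rangle>\eta$ for every $p\in F$. The convex set
$$\{(\langle M\zeta_i,p-\zeta_i\rangle-\eta)_{i\le s}:\ p\in F\}\subset\mathbb R^s$$
therefore misses the nonpositive orthant. Separating the two sets gives weights $\pi_i\ge0$ with sum $1$ such that
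$$\sum_i\pi_i\langle M\zeta_i,p-\zeta_i\rangle\ge\eta\qquad(p\in F).$$
Put $\bar\zeta=\sum_i\pi_i\zeta_i\in D(B)\cap F_\delta$, and define the continuous affine function
$$\ell(x)=\langle B\bar\zeta,x-\bar\zeta\rangle+\sum_i\pi_i\langle G\zeta_i,x-\zeta_i\rangle .$$
By (2.6), $\ell\ge\eta$ on $F$. The first term vanishes at $\bar\zeta$, so $\ell(\bar\zeta)\ge-N$. Monotonicity of $B$ and $G$ gives
$$\langle M\zeta,\zeta-\bar\zeta\rangle=\langle B\zeta,\zeta-\bar\zeta\rangle+\sum_i\pi_i\langle G\zeta,\zeta-\zeta_i\rangle\ge\ell(\zeta)\qquad(\zeta\in D(B)).\tag{2.7}$$

*Step 4: there is $\zeta\in D(B)\cap F_\delta$ with $m(\zeta)\ge\eta_1:=\theta\eta/4$.*

Choose $\delta'\in(0,\delta)$ with $\ell\ge\eta/2$ on $F_{\delta'}$, and let
$$K=(1-\theta)F_{\delta'}+\theta\bar\zeta\subset F_\delta .$$
By the choice of $\theta$, we have $\ell\ge\eta/4$ on $K$. The interior of $K$ is nonempty, so it meets $D(B)$. Lemma 2.2(a) gives $\zeta\in K\cap D(B)$ with $\langle M\zeta,x-\zeta\rangle\ge0$ for all $x\in K$. Take $x=(1-\theta)q+\theta\bar\zeta$ with $q\in F$. By (2.7),
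$$(1-\theta)\langle M\zeta,q-\zeta\rangle\ge\theta\langle M\zeta,\zeta-\bar\zeta\rangle\ge\theta\ell(\zeta)\ge\eta_1 .$$
Hence $m(\zeta)\ge\eta_1$.

*Step 5: two points of $\Sigma(F)$.*

Letting $\delta\to0$ in Step 4 and passing to a subsequence, we obtain $\zeta_k\in D(B)$ with
$$d(\zeta_k,F)\to0,\qquad m(\zeta_k)\ge\eta_1,\qquad\zeta_k\rightharpoonup w.$$
So $w\in\Sigma(F)$. Let $q_0\in F\cap D(B)$. By monotonicity,
$$\eta_1\le\langle M\zeta_k,q_0-\zeta_k\rangle\le\langle Mq_0,q_0-\zeta_k\rangle\to\langle Mq_0,q_0-w\rangle ,$$
and therefore $w\ne q_0$.

For $\tau\in(0,1)$ put $\zeta_k'=(1-\tau)\zeta_k+\tau q_0$. By (2.6), for $q\in F$,
$$\langle B\zeta'_k,q-\zeta_k'\rangle\ge(1-\tau)\langle B\zeta_k,q-\zeta_k\rangle+\tau\langle Bq_0,q-q_0\rangle .$$
Since $G$ is Lipschitz and $F$ and $\{\zeta_k\}$ are bounded,
$$\langle G\zeta_k',q-\zeta_k'\rangle=(1-\tau)\langle G\zeta_k,q-\zeta_k\rangle+O(\tau),$$
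uniformly in $k$ and $q\in F$. Hence $m(\zeta_k')\ge(1-\tau)\eta_1-c\tau$, with $c$ independent of $k$ and $\tau$. For small $\tau$ this is positive, so $(1-\tau)w+\tau q_0$ is a second point of $\Sigma(F)$. $\square$

Next we exhibit a large class of operators, not necessarily linear, for which a $0$-solution exists without any qualification condition. Let $V$ be a reflexive Banach space, continuously embedded in $H$. Let $\mathcal B:V\to V^*$ be monotone and norm-to-weak continuous, and let $j:V\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For $q\in\operatorname{dom}j$ put
$$\Phi_q(z)=\langle\mathcal Bz,z-q\rangle_V+j(z)-j(q),$$
and assume that
$$\frac{\Phi_q(z)+\|z\|^2}{\|z\|_V}\to\infty\quad\text{as }\|z\|_V\to\infty,\quad\text{for every }q\in\operatorname{dom}j.\tag{2.8}$$
Define an operator in $H$ by
$$b\in Bz\iff z\in\operatorname{dom}j\ \text{ and }\ \langle b,z-q\rangle\ge\Phi_q(z)\ \text{ for all }q\in\operatorname{dom}j.\tag{2.9}$$
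The choice $V=H$, $\mathcal B=0$ gives $B=\partial j$, for an arbitrary proper lower semicontinuous convex function $j$.

**Corollary 2.9** *Under (2.8), the operator (2.9) is maximal monotone. If (H1)–(H3) hold and $F\cap\operatorname{dom}j\ne\emptyset$, then the sequences of (1.2) converge strongly to the unique $p\in F\cap\operatorname{dom}j$ such that*
$$\langle\mathcal Bp,q-p\rangle_V+j(q)-j(p)+\langle(A-\gamma f)p,q-p\rangle\ge0\quad\text{for all }q\in F\cap V.\tag{2.10}$$

*Proof.* Since $\mathcal B$ is monotone and $j$ has a continuous affine minorant, $\Phi_q(z)\ge-c(1+\|z\|_V)$. For $0<\delta\le1$,
$$\Phi_q(z)+\delta\|z\|^2=\delta\big(\Phi_q(z)+\|z\|^2\big)+(1-\delta)\Phi_q(z).$$
So (2.8) persists with $\delta\|z\|^2$ in place of $\|z\|^2$, for every $\delta>0$. In particular, $\Phi_q+\delta\|\cdot\|^2$ is bounded below.

The operator $B$ is monotone, because $\Phi_{z'}(z)+\Phi_z(z')\ge0$. Given $x\in H$, Lemma 2.2(b) with $\mathcal Az=\mathcal Bz+\langle z-x,\cdot\rangle$ shows that $x$ lies in the range of $I+B$. Thus $B$ is maximal.

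Apply the same lemma with $\mathcal Az=\mathcal Bz+\langle Gz,\cdot\rangle$, adding to $j$ the indicator function of $F\cap V$. This gives a solution $p$ of (2.10). It is unique because $G$ is strongly monotone.

We check that $p$ is a $0$-solution. Condition (S1) follows from $\langle b,z-p\rangle\ge\Phi_p(z)$. For (S2), let $b_k\in B\zeta_k$ and $\zeta_k\rightharpoonup w\in F$. Passing to a subsequence, we may assume that the lower limit in (S2) is a limit, and that it is not $+\infty$. Then $\Phi_p(\zeta_k)$ is bounded above. By (2.8), $\{\zeta_k\}$ is bounded in $V$, so $w\in V$ and $\zeta_k\rightharpoonup w$ in $V$. Monotonicity of $\mathcal B$, weak lower semicontinuity of $j$ and (2.10) give
$$\lim_k\langle b_k+Gp,\zeta_k-p\rangle\ge\langle\mathcal Bp,w-p\rangle_V+j(w)-j(p)+\langle Gp,w-p\rangle\ge0 .$$
Theorem 2.5 completes the proof. $\square$

**Corollary 2.10** *Let $B$ be linear, and fix any $A$, $f$, $\gamma$ and parameters satisfying (H2) and (H3).*

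(a) *The sequence $\{x_n\}$ converges strongly, for every constraint system with $F\cap D(B)\ne\emptyset$ and every starting point, if and only if $B$ is sectorial.*

(b) *It converges strongly, for every constraint system with $F\ne\emptyset$ and every starting point, if and only if $B$ is bounded.*

*Both equivalences remain true with weak convergence in place of strong convergence.*

*Proof.* Let $V$ be the completion of $(D(B),\|\cdot\|_B)$. Let $\iota:V\to H$ be the continuous extension of the inclusion.

(a) Suppose that $B$ is sectorial. Then $\langle Bz,y\rangle$ extends to a bounded bilinear form $\mathfrak a$ on $V$, and $\|v\|_V^2=\|\iota v\|^2+\mathfrak a(v,v)$. If $\iota v=0$, then $\mathfrak a(z,v)=\langle Bz,\iota v\rangle=0$ for all $z\in D(B)$. Hence $\mathfrak a(v,v)=0$ and $v=0$. So $V$ is embedded in $H$.

With $\mathcal Bz=\mathfrak a(z,\cdot)$ and $j=0$, condition (2.8) holds. The monotone operator (2.9) extends $B$, so it equals $B$. Corollary 2.9 gives strong convergence, even under the weaker assumption $F\cap V\ne\emptyset$.

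Suppose now that $B$ is not sectorial. The functionals $v\mapsto\langle Bz,\iota v\rangle$, with $\|z\|_B\le1$, are then not uniformly bounded on $V$. By the Banach–Steinhaus theorem, there is $v\in V$ with $w=\iota v\notin E_B$.

Since $M$ is injective, some $q_0\in D(B)$ has $Mq_0\ne0$. The subspace $D(B)$ is dense in $H$ and contained in $E_B$. After adding one of its elements to $v$, we may therefore assume $\langle Mq_0,w\rangle<0$. Let
$$F=\{q_0+sw:\ 0\le s\le1\}.$$
By Lemma 2.6, $q_0$ is the only point of $F$ that satisfies (S1). Take $w_k\in D(B)$ with $w_k\to v$ in $V$. For $s\in(0,1]$, the points $\zeta_k=q_0+sw_k$ converge to $q_0+sw\in F$, and
$$\limsup_k\langle B\zeta_k+Gq_0,\zeta_k-q_0\rangle\le s\langle Mq_0,w\rangle+s^2\|v\|_V^2.$$
The right side is negative for small $s$. So $(B,G,F)$ is not approximately solvable, and Theorem 2.8 gives a system for which weak convergence fails.

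(b) If $B$ is bounded, then $D(B)=H$ and $B$ is sectorial, so (a) applies.

Let $B$ be unbounded. If $E_B$ were all of $H$, the Banach–Steinhaus theorem would give $\|Bz\|^2\le c\|z\|_B^2\le c(\|z\|^2+\|Bz\|\|z\|)$, making $B$ bounded. So there is $w\notin E_B$. Take $0\ne e\in D(B)$, and let
$$F=\{w+se:\ 0\le s\le1\}.$$
Choose $e_k$ for $w$ as in Lemma 2.6. Since $e\in E_B$, we have $\langle Be_k,e\rangle\to0$. Consequently $m(z+e_k)\to\infty$ for each $z\in D(B)$. As $e_k\to0$ and $D(B)$ is dense, every point of $F$ belongs to $\Sigma(F)$. Lemma 2.7 applies. $\square$

**Remark 2.11** For $B=0$, the point $x^*=P_F(I-A+\gamma f)x^*$ is a classical solution, and the control conditions of Theorem 1.1 imply (H3). So Theorem 2.5 contains Theorem 1.1. The converse in Theorem 2.8 is proved only for linear $B$ and bounded $F$ meeting $D(B)$. We make no claim that approximate solvability is necessary in other cases.

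## 3. Numerical Test

We give two examples in which (1.2) reduces to an explicit scalar recursion. In both, $H=L^2(\mathbb R)$, $w$ is a unit vector, and
$$C=F=\{sw:0\le s\le1\},\quad\phi=0,\quad T_n=I,\quad A=I,\quad\gamma=1,\quad f\equiv w.$$
We take $\alpha_n=1/n$, $\beta_n=\gamma_n=\lambda_n=1/2$ and $r_n=1$. Then $u_n=y_n=x_n=s_nw$, and
$$s_{n+1}=\big\langle(I+n^{-1}B)^{-1}w,w\big\rangle\,\frac{(n-1)s_n+1}{n}.\tag{3.1}$$

**Example 3.1** Let $B=-d^2/dt^2$ on $D(B)=H^2(\mathbb R)$, and $w(t)=e^{-|t|}$. Since $w\notin H^2(\mathbb R)$, we have $F\cap D(B)=\{0\}$. As $\langle G0,w\rangle=-1$, there is no classical solution.

However, $B$ is sectorial with $V=H^1(\mathbb R)$, and $\|w'\|=1$. For $p=sw$, inequality (2.10) reads $(2s-1)(s'-s)\ge0$ for all $s'\in[0,1]$. So Corollary 2.9 gives $x_n\to w/2$, a point outside $D(B)$.

This can be checked directly. By Plancherel's theorem,
$$\big\langle(I+n^{-1}B)^{-1}w,w\big\rangle=\frac2\pi\int_{\mathbb R}\frac{d\xi}{(1+\xi^2)^2(1+\xi^2/n)}=1-\frac1{(1+\sqrt n)^2}.$$
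Thus (3.1) becomes $s_{n+1}-\frac12=(1-\frac2n)(s_n-\frac12)+O(n^{-3/2})$, and $s_n=\frac12+O(n^{-1/2})$.

**Example 3.2** Let $B=d/dt$ on $D(B)=H^1(\mathbb R)$, and let $w$ be the characteristic function of $[0,1]$. Here $\|z\|_B=\|z\|$ and $E_B=H^1(\mathbb R)$, so $0$ is the only point of $F$ that satisfies (S1). If $\zeta_k\in D(B)$ and $\zeta_k\to w$, then $\langle B\zeta_k+G0,\zeta_k\rangle\to-1$. Hence the problem is not approximately solvable.

For the present description of $F$,
$$\big\langle(I+n^{-1}B)^{-1}w,w\big\rangle=\int_0^1ne^{-nt}(1-t)\,dt=1-\frac{1-e^{-n}}n,$$
and (3.1) again gives $s_n\to1/2$. Yet Theorem 2.8 provides a firmly nonexpansive mapping with the same fixed point set $F$ for which the scheme, with the same parameters and starting point, has no weak limit. Without approximate solvability, convergence can therefore depend on how the feasible set is described.
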